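# An Integer Rounding Theorem for Dynamic Flows with One Bridge

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bridge is an arc whose capacity bounds the total flow travelling on it at any time. We study maximum dynamic flows in discrete time, with integer data, in networks with exactly one bridge. For every such network we prove that the best integer flow without waiting attains the value of the best fractional flow with waiting, rounded down. With two bridges the difference can grow linearly in the time horizon. The optimal value for one bridge can be computed in time polynomial in the input size and the duration of the bridge, and in polynomial time if the bridge is the only link between the source side and the sink side. In general, computing it is #P-hard, even for one bridge in an acyclic network.

**Keywords:** Bridge Capacity, Maximum Dynamic Flow, Integer Rounding, Waiting, Periodic Flows

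## 1 Introduction

Ford and Fulkerson [FF58] showed that a maximum dynamic flow can be chosen to be integer and never to wait at a node. Both properties matter in evacuation planning, where vehicles can neither be split nor parked at intersections. We ask whether they survive when a single arc, say a damaged bridge, has a limit on its total load.

Let $G=(V,A)$ be a network with source $s$, sink $d$, integer time horizon $T$, integer capacities $u(a)\ge0$ and integer durations $\tau(a)\ge1$. No arc enters $s$ or leaves $d$. A dynamic flow sends an amount $f(a,t)\in[0,u(a)]$ into arc $a$ at each time $t\in\{0,\dots,T-\tau(a)\}$, and nothing at other times. Its value $\mathrm{val}(f)$ is the amount reaching $d$. *Without waiting*, flow that reaches an inner node leaves it at once. *With waiting*, it may stay there for any number of steps.

One arc $b=(v,w)$ is a *bridge*, with duration $L=\tau(b)$ and capacity $U=u(b)$. It must satisfy

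$$\sum_{t'=t}^{t+L-1}f(b,t')\le U\qquad\text{for all }t.\tag{1}$$

The other arcs are *highways*. We write $\mathrm{LP}$ for the maximum value of a fractional flow with waiting and $\mathrm{IP}$ for that of an integer flow without waiting.

Bridge capacities are due to Melkonian [Mel07], who proved weak NP-hardness when all arcs are bridges. Dressler and Skutella [DS11] gave an approximation scheme for fractional flows. Kinscherff and Hamacher [KH17] proved the integer problem strongly NP-hard and studied networks with one bridge. They solve the problem in polynomial time on series-parallel graphs that the bridge disconnects. For general graphs they give a pseudo-polynomial algorithm, provided that the bridge comes last and waiting is allowed.

We allow the bridge to lie anywhere in an arbitrary graph and prove

$$\mathrm{IP}=\lfloor\mathrm{LP}\rfloor .$$

Thus indivisibility and the ban on waiting together cost less than one vehicle. The resulting algorithm is polynomial in $L$ and the input size, with $T$, all capacities and all highway durations given in binary. To our knowledge, not even a pseudo-polynomial algorithm was known for this integer problem.

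Fleischer and Skutella [FS03] proved that waiting is unnecessary for minimum cost dynamic flows with ordinary capacities. Their result does not cover (1). Our proof uses the standard submodularity of the dual of a flow problem (see [Mur03]). The ideas of comparing an optimal solution with its translates, and of ordering orbits like those of a rotation, come from Aubry–Mather theory [Ban88]. The hardness proof uses the counting gadget of Disser and Skutella [DS19].

Section 2 bounds $\mathrm{LP}$ by a periodic problem. Section 3 rounds a solution of that problem and proves the main theorem. Section 4 contains the algorithms and the hardness result.

## 2 The Fractional Problem with One Bridge

We begin with two examples. The first shows that rounding down is necessary, and the second that the theorem fails for two bridges.

**Example 1**
Let all capacities be one. Take highways $(s,v)$ and $(w,d)$ of duration 1, a bridge $(v,w)$ with $L=2$, a parallel highway $(v,w)$ of duration 5, and $T\ge9$. Using both paths at rate $1/2$ gives the value $T-9/2$.

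This is optimal. For $t\in\{1,4\}$, every particle reaches $v$ before time $t$, or leaves $w$ at time $t+5$ or later, or enters the bridge at time $t$, $t+1$ or $t+2$. The first two cases account for at most $T-6$ units. Adding the two bounds and using (1) gives $2\,\mathrm{val}(f)\le2(T-6)+3$.

The integer value $T-5$ is reached by sending one unit per step and letting every third unit, starting with the first, take the bridge. This pattern has period 3, although $L=2$.

**Example 2**
A highway $(s,x)$ of duration 1 is followed by two parallel bridges $(x,d)$ of durations 2 and 3. All capacities are one. Fractional flows reach $5T/6-O(1)$, and so do integer flows with waiting. An integer flow without waiting cannot pass $x$ in four consecutive steps, because the longer bridge would have to take the first and last unit and the shorter one both middle units. Its value is therefore at most $3T/4+O(1)$.

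From now on there is one bridge. Let $G_\infty$ be the time expanded network over all $t\in\mathbb Z$. It has nodes $(x,t)$ and, for each $a=(x,x')\in A$, arcs $(a,t)$ from $(x,t)$ to $(x',t+\tau(a))$ with capacity $u(a)$. Taking times modulo $L$ gives a finite network $G_L$. The copies of $s$ and $d$ are *terminals*.

A *periodic flow* is a function $g$ on the arcs of $G_L$ with $0\le g\le u$ and flow conservation at all non-terminals. We also view it as a function on $G_\infty$. Its *load* is $\beta(g)=\sum_{t=0}^{L-1}g(b,t)$.

For a function $\pi$ on nodes put $\Delta\pi(e)=\pi(\mathrm{tail}\,e)-\pi(\mathrm{head}\,e)$. A *height* is a real function $h$ on the nodes of $G_\infty$ with

$$h(x,t+L)=h(x,t)+1,\qquad h(s,t)=\Big\lfloor\frac tL\Big\rfloor,\qquad h(d,t)=\Big\lfloor\frac{t-T-1}L\Big\rfloor .$$

Then $\Delta h$ is well defined on $G_L$. By conservation,

$$\Phi(g)=\sum_{e\in G_L}g(e)\,\Delta h(e)$$

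does not depend on the height $h$. In particular, it is an integer if $g$ is. The *periodic problem* is

$$\Phi^*=\max\{\Phi(g): g\text{ a periodic flow},\ \beta(g)\le U\}.\tag{2}$$

For $\lambda\ge0$ let $\lambda_e=\lambda$ on copies of the bridge and $\lambda_e=0$ elsewhere. Define

$$D_\lambda(h)=\sum_{e\in G_L}u(e)\max\{\Delta h(e)-\lambda_e,0\}.$$

Linear programming duality gives

$$\Psi(\lambda):=\max_g\big(\Phi(g)-\lambda\beta(g)\big)=\min_hD_\lambda(h),\qquad\Phi^*=\min_{\lambda\ge0}\big(\lambda U+\Psi(\lambda)\big).\tag{3}$$

The last minimum is attained at a rational $\lambda$.

**Lemma 1**
*For $\lambda=N/k$, the function $D_\lambda$ has a minimizer that is nondecreasing in time and has values in $\frac1k\mathbb Z$.*

*Proof.* A minimizer $h$ with such values exists by total unimodularity. Let $h'(x,t)=h(x,t+1)$. Then $\min(h,h')$ is a height, and so is $(x,t)\mapsto\max(h,h')(x,t-1)$. A convex function of a difference is submodular, and the sum defining $D_\lambda$ is invariant under time shifts. Hence the costs of these two heights add up to at most $2D_\lambda(h)$, and both are minimizers. Repeating the step shows that $\min_{0\le i<L}h(x,t+i)$ is a minimizer. It equals $\min_{i\ge0}h(x,t+i)$ and is therefore nondecreasing. $\square$

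**Lemma 2**
$\mathrm{LP}\le\Phi^*$.

*Proof.* Take an optimal rational $\lambda$ in (3) and $h$ as in Lemma 1. Let $[p]$ be the point of $[-1,0]$ nearest to $p$, and let $\pi=[h]$. During $\{0,\dots,T\}$ we have $\pi=0$ at $s$ and $\pi=-1$ at $d$. So a flow $f$ with waiting has value $\sum_ef(e)\Delta\pi(e)$, where the sum includes the waiting arcs from $(x,t)$ to $(x,t+1)$. These arcs have $\Delta\pi\le0$ and may be dropped.

Split the term of each remaining arc $e$, with tail $i$ and head $j$, according to

$$\Delta\pi(e)=\big([h(i)-\lambda_e]-[h(j)]\big)+\big([h(i)]-[h(i)-\lambda_e]\big).$$

Since $\sum_{m\in\mathbb Z}\max\{[p+m]-[q+m],0\}=\max\{p-q,0\}$, the first parts contribute at most $D_\lambda(h)$. The second parts contribute

$$\int_0^\lambda\ \sum_{t:\ \xi-1\le h(v,t)<\xi}f(b,t)\ d\xi .$$

Because $h$ is nondecreasing, the inner sum runs over $L$ consecutive times. By (1), the integral is at most $\lambda U$. $\square$

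The next lemma leads back from $G_\infty$ to the finite horizon.

**Lemma 3**
*Let $h$ be a height and $S=\{h\ge0\}$. Let $f\ge0$ be an integer function on the arcs of $G_\infty$ with conservation at all non-terminals and net flow $q$ out of $S$. Then $f$ contains at least $q$ unit $s$–$d$ paths within the times $0,\dots,T$. Moreover, every periodic flow $g$ has net flow $\Phi(g)$ out of $S$.*

*Proof.* Only finitely many arcs enter or leave $S$. Pairing incoming with outgoing units at every non-terminal splits $f$ into paths, which may be infinite. A path coming from time $-\infty$ begins outside $S$, and one going to $+\infty$ ends inside $S$. So a path makes a positive contribution to $q$, namely one, only if it starts at some $(s,t)$ with $t\ge0$ and ends at some $(d,t')$ with $t'\le T$.

For the last claim, the copies in $G_\infty$ of an arc $e$ of $G_L$ contribute $g(e)\Delta\lfloor h\rfloor(e)$ in total, and $\lfloor h\rfloor$ is a height. $\square$

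## 3 The Integer Problem with One Bridge

Fix an optimal $\lambda=N/k$ in (3), in lowest terms, and a height $h$ as in Lemma 1. Let $F$ be the set of periodic flows maximizing $\Phi-\lambda\beta$. By complementary slackness, $F$ is obtained by fixing $g(e)=u(e)$ where $\Delta h(e)>\lambda_e$ and $g(e)=0$ where $\Delta h(e)<\lambda_e$. It is an integral polytope and contains an optimal solution $g^*$ of (2). If $\lambda>0$, then $\beta(g^*)=U$.

The *level* of a node of $G_L$ is $kh\bmod k$. Terminals have level 0. A highway with $\Delta h=0$ stays in its level, and a bridge arc with $\Delta h=\lambda$ leads from level $c$ to level $c-N$. All other arcs are fixed on $F$.

Let $y_c(g)$ be the total flow on the bridge arcs with $\Delta h=\lambda$ and tail in level $c$. For $c\ne0$, conservation summed over level $c$ shows that $y_c-y_{c+N}$ is constant on $F$. Write $y=y_0$, and let $B$ be the set of arcs counted by $y$. Since $N$ generates $\mathbb Z_k$,

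$$\beta=k\,y+\text{const}\qquad\text{on }F.\tag{4}$$

The main work lies in the following statement, which we prove in Section 3.3.

**Proposition 1**
*Let $n$ be an integer with $n,n+1\in y(F)$. There are integer flows $g$ and $g+\Gamma$ in $F$ with $y(g)=n$ and the following property. For each level, $\Gamma$ equals one on exactly one bridge arc with tail in that level, and it vanishes on all other bridge arcs.*

### 3.1 Rounding

The load of $g+\Gamma$ exceeds that of $g$ by $k$, which may be too much. In $G_\infty$, however, $\Gamma$ falls apart into $N$ independent strands, and we can use an evenly spaced selection of them.

**Theorem 1**
*In every network with exactly one bridge, $\mathrm{LP}=\Phi^*$ and $\mathrm{IP}=\lfloor\mathrm{LP}\rfloor$. The value $\mathrm{LP}$ is attained by a fractional flow without waiting.*

*Proof.* We first show $\mathrm{IP}\ge\lfloor\Phi^*\rfloor$. If $\lambda=0$ or $\beta$ is constant on $F$, a vertex of $F$ with minimum load is an integer optimal solution of (2), and Lemma 3 applies.

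Otherwise choose an integer $n$ with $n\le y(g^*)\le n+1$ and $n,n+1\in y(F)$. Take $g$ and $\Gamma$ from Proposition 1. By (4), the integer $j=U-\beta(g)$ lies in $[0,k]$, and $\Phi^*=\Phi(g)+jN/k$. Put

$$R=\Big\lfloor\frac{jN}k\Big\rfloor,\qquad\chi_i=\Big\lfloor\frac{(i+1)R}N\Big\rfloor-\Big\lfloor\frac{iR}N\Big\rfloor\in\{0,1\}\quad(i\in\mathbb Z),$$

and define on $G_\infty$

$$f(e)=g(e)+\chi_{k\,h(\mathrm{tail}\,e)}\,\Gamma(e).\tag{5}$$

Clearly $0\le f\le u$. If $\Gamma(e)\ne0$, the values of $kh$ at the two ends of $e$ differ by 0 or $N$. As $\chi$ has period $N$, on the arcs at any given node $f$ coincides with $g$ or with $g+\Gamma$. So conservation holds.

For every $i\in\mathbb Z$ there is exactly one time $t_i$ with $\Gamma(b,t_i)=1$ and $kh(v,t_i)=i$. These times increase with $i$, and $t_{i+k}=t_i+L$. Any $L$ consecutive steps therefore contain exactly $k$ consecutive $t_i$. The flow entering the bridge during these steps is at most

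$$\beta(g)+\lceil kR/N\rceil\le\beta(g)+j=U.$$

The only arcs of $\Gamma$ that enter or leave $S=\{h\ge0\}$ are $(b,t_0),\dots,(b,t_{N-1})$, and they leave it. The net flow of $f$ out of $S$ is thus $\Phi(g)+R=\lfloor\Phi^*\rfloor$. Lemma 3 gives $\mathrm{IP}\ge\lfloor\Phi^*\rfloor$.

Now multiply all capacities by the denominator of $\Phi^*$, apply this bound and scale back. This yields a fractional flow without waiting of value at least $\Phi^*$. Lemma 2 completes the proof. $\square$

### 3.2 Cell Systems

To prove Proposition 1 we shrink $F$ repeatedly, while keeping its bounds monotone in time.

In this subsection and the next we identify $(d,t+T+1)$ with $(s,t)$. These terminals have the same height, so $F$ is unaffected. We represent each node of $G_L$ by its copy with $0\le h<1$. An *$h$-cell* consists of all representatives of one node of $G$ that have the same height. It is an interval of times. The terminals form a single $h$-cell.

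We will divide $h$-cells into subintervals, called *cells*. If a node $i$ is not last in its cell, $i^+$ denotes the next node. For an arc $e=(a,t)$ let $e^+=(a,t+1)$. An end of $e$ *continues* if it is not last in its cell. Otherwise the corresponding end of $e^+$ is first in its cell.

**Definition 1**
*A* system *consists of a function $\theta$ on the nodes of $G_L$, nondecreasing on each $h$-cell, and integer arc bounds $\mathrm{lo}\le\mathrm{hi}$ within the bounds defining $F$. Its* cells *are the maximal parts of $h$-cells on which $\theta$ is constant. An arc is* free *if $\mathrm{lo}(e)<\mathrm{hi}(e)$. We require:*

*(a) If both ends of $e$ continue, then $e$ and $e^+$ have the same bounds. If only the tail continues, then $\mathrm{hi}(e^+)\le\mathrm{lo}(e)$. If only the head continues, then $\mathrm{hi}(e)\le\mathrm{lo}(e^+)$.*

*(b) Every free arc outside $B$ has $\Delta\theta=0$.*

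The *polytope* of a system is the set of periodic flows within its bounds. It is integral and contained in $F$. A *block* is a maximal run $e,e^+,\dots$ in which both ends of every arc except the last continue.

The polytope $F$ itself belongs to a system with $\theta=0$. Indeed, if only the tail of $e$ continues, then $\Delta h(e^+)<\Delta h(e)$, so $e$ is fixed at its capacity or $e^+$ is fixed at zero. The case of the head is symmetric. In this initial system $B$, if nonempty, is a block.

An *objective* for a system is a function

$$\sum_ec_e(g(e))+\sum_{i\text{ terminal}}\eta(i)\,\sigma_i(g),\tag{6}$$

where $\sigma_i$ is the net outflow of $i$. Each $c_e$ is concave and piecewise linear with integer breakpoints. It is zero outside $B$ and is the same for all arcs of a block.

By duality, the maximum of (6) over the polytope is the minimum of

$$E(\pi)=\sum_e\psi_e(\Delta\pi(e)),\qquad\psi_e(\zeta)=\max_{\mathrm{lo}(e)\le x\le\mathrm{hi}(e)}\big(c_e(x)+\zeta x\big),$$

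over all functions $\pi$ on the nodes of $G_L$ that equal $\eta$ on the terminals. Each $\psi_e$ is convex, with slopes in $[\mathrm{lo}(e),\mathrm{hi}(e)]$.

**Lemma 4**
*For any functions $\pi,\pi'$ on the nodes, and each $i$ that is not last in its cell, put*

$$\pi^\wedge(i)=\min\{\pi(i),\pi'(i^+)\},\qquad\pi^\vee(i^+)=\max\{\pi(i),\pi'(i^+)\}.$$

*Put $\pi^\wedge=\pi$ on last nodes and $\pi^\vee=\pi'$ on first nodes. Then $E(\pi^\wedge)+E(\pi^\vee)\le E(\pi)+E(\pi')$.*

*Proof.* It suffices to show for every arc $e$ that

$$\psi_e(\Delta\pi^\wedge(e))+\psi_{e^+}(\Delta\pi^\vee(e^+))\le\psi_e(\Delta\pi(e))+\psi_{e^+}(\Delta\pi'(e^+)).$$

If neither end continues, the two sides are equal. If both continue, then $\psi_e=\psi_{e^+}$ and the inequality is submodularity. Suppose only the tail continues. Passing from the right side to the left then lowers the first argument by some $\delta\ge0$ and raises the second by $\delta$. The change is at most $\delta(\mathrm{hi}(e^+)-\mathrm{lo}(e))\le0$. If only the head continues, the change is at most $\delta(\mathrm{hi}(e)-\mathrm{lo}(e^+))\le0$. $\square$

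**Lemma 5**
*Let $\kappa\in\{0,1\}$, and consider an objective with $\eta(i^+)\ge\eta(i)+\kappa$ in all terminal cells.*

*(a) Some optimal $\pi$ satisfies $\pi(i^+)\ge\pi(i)+\kappa$ in all cells. It can be chosen integer if $\eta$ and the slopes of all $c_e$ are integer.*

*(b) The maximizers of (6) form the polytope of a system with bounds within the old ones. Its cells are the maximal parts of the old cells on which $\pi$ is constant.*

*Proof.* (a) Take an optimal $\pi$, integer if the data are, and apply Lemma 4 with $\pi'=\pi-\kappa$. Both $\pi^\wedge$ and $\pi^\vee+\kappa$ equal $\eta$ on the terminals, so both are optimal. Replacing $\pi$ by $\pi^\wedge$ at most $L$ times gives the claim.

(b) As the new range of $e$, take the interval of those $x$ that attain $\psi_e(\Delta\pi(e))$. Its ends are integers, and by complementary slackness these ranges describe the maximizers. Replace $\theta$ by $\theta+\delta\pi$ for a small $\delta>0$. This gives the stated cells.

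An arc outside $B$ that is still free has $\Delta\pi=0$, so Definition 1(b) holds. If both ends of $e$ still continue, $e$ and $e^+$ receive the same range. Suppose only the tail continues. If this was already the case before, the required inequality is inherited. Otherwise $e$ and $e^+$ were in one block and $\Delta\pi(e^+)<\Delta\pi(e)$. Then every maximizer $x$ for $e^+$ is at most every maximizer for $e$. The case of the head is symmetric. $\square$

The next lemma says that maximizing the outflow of the last terminal of a cell hardly restricts the total flow on a block of unit range.

**Lemma 6**
*Consider a system with polytope $P$ and a block $C\subseteq B$ with $\mathrm{hi}=\mathrm{lo}+1$. Let $y_C(g)=\sum_{e\in C}g(e)$. Let $z$ be a terminal that is last in its cell, and let $Q$ be the face of $P$ maximizing $\sigma_z$. Then for $\varepsilon=\pm1$,*

$$\max_P\varepsilon y_C\le\max_Q\varepsilon y_C+1 .$$

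*Proof.* Let $\sigma^*=\max_P\sigma_z$. For a large integer $J$, the objective $\varepsilon y_C+J\sigma_z$ has maximum $\max_Q\varepsilon y_C+J\sigma^*$. By Lemma 5 this equals $E(\pi)$ for an integer $\pi$ that is nondecreasing in each cell, equals $J$ at $z$ and vanishes at the other terminals.

Let $E_0$ be the function $E$ in the case that all $c_e$ are zero. Since $C$ has unit range, every integer function $\rho$ satisfies

$$E(\rho)=E_0(\rho)-\nu(\rho)+\text{const},\qquad\nu(\rho)=|\{e\in C:\varepsilon\Delta\rho(e)<0\}|.\tag{7}$$

Write $\pi_-=\min(\pi,0)$ and $\pi_+=\max(\pi,0)$. The differences $\Delta\pi_-$ and $\Delta\pi_+$ never have opposite signs, so $E_0(\pi)=E_0(\pi_-)+E_0(\pi_+)$.

Lemma 4, applied to $E_0$ and the pair $(\pi_+,0)$, gives $E_0(p)+E_0(q)\le E_0(\pi_+)$. Here $p$ equals $\pi_+$ on last nodes and zero elsewhere, while $q(i^+)=\pi_+(i)$ and $q=0$ on first nodes. On the terminals, $p=\pi$ and $q=0$. Weak duality gives $E_0(p)\ge J\sigma^*$. Since $E_0$ is subadditive, $\tilde\pi=\pi_-+q$ satisfies

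$$E_0(\tilde\pi)\le E_0(\pi)-J\sigma^*.\tag{8}$$

We claim that $\nu(\tilde\pi)\ge\nu(\pi)-1$. Let $e$ be counted by $\nu(\pi)$, and name its ends so that $\pi(i)<\pi(j)$.

- If $\pi(i)<0$, then $\tilde\pi(i)=\pi(i)<\min\{\pi(j),0\}\le\tilde\pi(j)$. So $e$ is counted by $\nu(\tilde\pi)$.
- If $\pi(i)\ge0$ and $e$ is not the last arc of $C$, then $\tilde\pi(i^+)=\pi(i)<\pi(j)=\tilde\pi(j^+)$. So $e^+$ is counted by $\nu(\tilde\pi)$.

In the second case $\pi(i^+)\ge0$, so no arc is obtained twice. This proves the claim.

Finally, $\tilde\pi$ vanishes on all terminals. Weak duality, (7) and (8) give

$$\max_P\varepsilon y_C\le E(\tilde\pi)\le E(\pi)-J\sigma^*+1=\max_Q\varepsilon y_C+1.\qquad\square$$

### 3.3 Crossing Each Level Once

Fix $n$ as in Proposition 1, and call the hyperplane $y=n+\frac12$ the *slice*. Consider a system whose polytope meets the slice, and an objective as in Lemma 5. There is a Lagrange multiplier $\mu$ such that, after adding $\mu y$ to the objective, the set of maximizers meets the slice exactly in the maximizers over the slice. The modified objective again has the form (6). Passing to the system that Lemma 5 provides for it is called *refining along* the objective. We take $\kappa=0$ unless stated otherwise.

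**Lemma 7**
*Let the polytope $P$ of a system meet the slice. Then $P$ contains integer flows $g$ and $g+\Gamma$ with $y(g)\le n<y(g+\Gamma)$ and the following properties, where $m=y(\Gamma)$.*

*(a) $\Gamma$ is the signed incidence vector of a cycle, or of a path between two distinct terminals. It traverses all its bridge arcs forward, and exactly $m$ of them start in each level.*

*(b) If $m\ge2$, then $\Gamma$ is a path. If in addition its ends lie in one cell, then its arcs in $B$ lie in one block.*

*Proof.* (a) Refine along $c=0$ and $\eta(s,t)=t$ for $0\le t<L$, with $\kappa=1$. The new function $\theta'$ is strictly increasing on each $h$-cell. The new polytope is integral, so one of its edges crosses the slice. The direction of an edge of a flow polytope is a circuit, here of $G_L$ with all terminals merged. Two consecutive integer points of this edge give $g$ and $g+\Gamma$. All arcs of $\Gamma$ are free in both systems.

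Label each node by its level and its value of $\theta'$. Free highways preserve labels, and different copies of a node of $G$ have different labels. Suppose two successive bridge arcs of $\Gamma$ were traversed in opposite directions. Then their heads, or their tails, would have the same label, and the two arcs would coincide. So all bridge arcs have the same direction, which is forward because $m>0$. Each lowers the level by $N$, and $\Gamma$ ends in the level where it starts. Hence all levels occur equally often among their tails.

(b) Let $e_1,\dots,e_m$ be the arcs of $\Gamma$ in $B$, in order of traversal. By Definition 1(b), $\theta'(\mathrm{head}\,e_j)=\theta'(\mathrm{tail}\,e_{j+1})$. Along $B$, the function $\theta'$ increases strictly with time on both tails and heads. Thus $e_j$ is earlier than $e_{j+1}$ if and only if $e_{j+1}$ is earlier than $e_{j+2}$. The sequence is therefore strictly monotone in time. For $m\ge2$ this is impossible on a cycle.

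Now consider the original function $\theta$. Put $\theta_0=\theta(\mathrm{tail}\,e_1)$ and $\theta_j=\theta(\mathrm{head}\,e_j)$. The values at the tails are $\theta_0,\dots,\theta_{m-1}$, and those at the heads are $\theta_1,\dots,\theta_m$. Both sequences are monotone in the same direction, so $\theta_0,\dots,\theta_m$ is monotone. Its first and last terms are the values of $\theta$ at the ends of $\Gamma$. If these ends lie in one cell, the sequence is constant, and $e_1,\dots,e_m$ lie in one block. $\square$

*Proof of Proposition 1.* We need a system for which Lemma 7 gives $m=1$. Call a system *admissible* if

1. its polytope meets the slice,
2. $\mathrm{hi}-\mathrm{lo}\le1$ on $B$, and
3. the total net outflow of each terminal cell is constant on its polytope.

Refine the initial system along the objective with $\eta=0$ in which $c_e$ interpolates $-x^2$ at the integers for $e\in B$. This gives conditions 1 and 2. The terminals still form one cell, whose total net outflow is zero. So admissible systems exist.

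Choose an admissible system with as many terminal cells as possible and, subject to this, with a polytope $P$ of smallest dimension. Take $g$ and $\Gamma$ from Lemma 7. If $m=1$ we are done, so let $m\ge2$. By condition 3, the two distinct ends of $\Gamma$ lie in one cell. Let $z$ be the last node of this cell. The arcs of $\Gamma$ in $B$ lie in one block $C$, which has unit range by condition 2.

The function $y_C$ is constant on the intersection of $P$ with the slice. Otherwise, refining along $y_C$ would give an admissible system with the same terminal cells whose polytope is a proper face of $P$. Since $P$ has points on both sides of the slice, $y_C$ is an affine function of $y$ on $P$. As $y_C(\Gamma)=m=y(\Gamma)$, the difference $y_C-y$ is constant on $P$. Hence Lemma 6 holds with $y$ in place of $y_C$.

Let $Q$ be the face of $P$ maximizing $\sigma_z$. By Lemma 5, it is the polytope of a system in which $z$ has been split off as a new terminal cell. This system satisfies conditions 2 and 3. By our choice it is not admissible, so $Q$ misses the slice. Since $Q$ is integral, either $y\le n$ on $Q$ or $y\ge n+1$ on $Q$.

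Suppose $y\le n$ on $Q$. Lemma 6 with $\varepsilon=1$ gives

$$n+1\le y(g+\Gamma)\le\max_Py\le\max_Qy+1\le n+1 .$$

So $\max_Py=n+1$, and some $\bar g\in Q$ has $y(\bar g)=n$. Refine the chosen system along $\sigma_z$. The new polytope consists of the maximizers of $\sigma_z+\mu y$ over $P$, and it meets the slice. We have $\mu>0$, since otherwise $\bar g$ would be strictly better than every point of $P$ on the slice. But then $\bar g$ is strictly better than every point with $y<n$. Thus $n\le y\le n+1$ on the new polytope, and Lemma 7 applied to it gives $m=1$.

The case $y\ge n+1$ on $Q$ is symmetric, using $\varepsilon=-1$. $\square$

## 4 Computing the Optimal Value

### 4.1 Algorithms

The proof of Theorem 1 gives the following procedure.

**Algorithm 1** Maximum integer flow without waiting for one bridge

```
INPUT:  network G with one bridge, time horizon T
OUTPUT: IP and an implicit description of an optimal flow
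1: Solve (2) and (3). Make h nondecreasing as in Lemma 1.
2: if λ = 0 or β is constant on F then
3:     Let f be a vertex of F with minimum load.
4: else
5:     Compute g and Γ as in Proposition 1. Define f by (5).
6: end if
7: return ⌊Φ*⌋ and f. The paths of f given by Lemma 3 are optimal.
```

**Theorem 2**
*Algorithm 1 runs in time polynomial in $L$ and the binary size of the input.*

*Proof.* Problem (2) has $|A|L$ variables. In Step 5 we start with the first admissible system and follow the proof of Proposition 1. Whenever that proof finds a better admissible system, we move to it. Each move adds a terminal cell or lowers the dimension, and neither change is ever undone. So there are at most $L+|A|L$ moves. Only cells and integer bounds have to be stored, and each move requires polynomially many linear programs of polynomial size. $\square$

Following [KH17], call $G$ *bridge separable* if $V$ splits into a part containing $s$ and $v$ and a part containing $w$ and $d$, with $b$ the only arc between them. For the optimal value, the series-parallel assumption of [KH17] can be dropped. Let $M(T')$ be the ordinary maximum dynamic flow value for horizon $T'$ when $b$ is treated as a highway of capacity $U$, with $M(T')=0$ for $T'<0$.

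**Theorem 3**
*For every bridge separable network with one bridge,*

$$\mathrm{IP}=\mathrm{LP}=\min_{N\in\{0,1,2,\dots\}}\big(NU+M(T-NL)\big),$$

*and this value can be computed in polynomial time.*

*Proof.* Here $\beta(g)$ equals the total flow from the copies of $s$ to the copies of $d$. So (2) is a minimum cost circulation problem with integer data and a return arc of capacity $U$. Hence $\Phi^*$ is an integer, and (3) has an integer optimal $\lambda=N$.

Moreover, $\Phi-N\beta$ is the function $\Phi$ for horizon $T-NL$. Its maximum $\Psi(N)$ is at most $M(T-NL)$ by Lemma 3. It is at least $M(T-NL)$ by the estimate in the proof of Lemma 2, which does not use (1) when $\lambda=0$. The formula now follows from Theorem 1.

Since $\Psi$ is convex, binary search over $0\le N\le T+1$ finds the minimum. Each value of $M$ takes one static minimum cost flow computation [FF58]. $\square$

### 4.2 Hardness

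Adding one highway parallel to the bridge already makes the problem hard. In particular, the running time in Theorem 2 cannot be made polynomial in $\log L$ unless $\mathrm P=\mathrm{NP}$.

**Theorem 4**
*Computing $\mathrm{IP}$ or $\mathrm{LP}$ is #P-hard under Turing reductions, even for acyclic networks with one bridge that become bridge separable when one highway is deleted.*

*Proof.* The *length sequence* $\ell_0\le\ell_1\le\dots$ of a highway network is defined by letting $\ell_0+\dots+\ell_{r-1}$ be the minimum total duration of a static flow of value $r$. Parallel composition merges length sequences, and series composition adds them term by term. By [FF58], the maximum amount that can reach the sink strictly before time $t$ is

$$W(t)=\sum_j\max\{t-\ell_j,0\}.$$

An earliest arrival flow attains this amount for all $t$ simultaneously [Gal59].

We reduce from counting the solutions of Partition, which is #P-hard. Let $a_1,\dots,a_n$ be positive even integers. Let $X(a)$ be the sum of $|\omega|$ over all $2^n$ signed sums $\omega=\pm a_1\pm\dots\pm a_n$. For even $\omega$, the number $|\omega+2|+|\omega-2|-2|\omega|$ is 4 if $\omega=0$ and zero otherwise. So the number of solutions is $(X(a,2)-2X(a))/4$, and it suffices to compute $X$.

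*Step 1: a counter.* We use the gadget of [DS19] with positive durations. Put $K=2\sum_ia_i$ and $\gamma_i=1+2iK$. Let $H_0$ be one arc $(s_0,d_0)$ with capacity and duration 1. Obtain $H_i$ from $H_{i-1}$ by adding a source $s_i$, a sink $d_i$ and four arcs of capacity $2^{i-1}$:

- $(s_i,s_{i-1})$ and $(d_{i-1},d_i)$, of duration $p=K+a_i/2$;
- $(s_i,d_{i-1})$ and $(s_{i-1},d_i)$, of duration $q=\gamma_{i-1}+p-a_i+(2^{i-1}-\frac12)K$.

We claim that $H_i$ has the length sequence $\gamma_i+jK+\omega_j$ for $0\le j<2^i$, where $\omega_j$ runs through the signed sums of $a_1,\dots,a_i$.

A flow of value $r$ in $H_i$ can send any amount $x$ with $0\le x\le\min\{r,2^i-r\}$ through $H_{i-1}$. It then pays $p(r+x)+q(r-x)$ on the new arcs. Since $q-p$ is at least every length of $H_{i-1}$, the largest $x$ is optimal. The new sequence therefore consists of the numbers $2p+\ell_j$, followed by the numbers $2q-\ell_j$ in reverse order. These have the claimed form, with signed sums $\omega_j+a_i$ and $-(\omega_j+a_i)$.

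Call the resulting network $H_n(a)$. With the same $K$, the construction also works for $-a$, where it negates every $\omega_j$, and for the zero vector.

*Step 2: absolute values.* Let $H$ be the parallel composition of $H_n(a)$ and $H_n(-a)$, followed in series by $H_{n+1}(0)$. With $x_j=\gamma_n+\gamma_{n+1}+3jK$, its lengths are

$$x_j-|\omega_j|\quad\text{and}\quad x_j+K+|\omega_j|\qquad(0\le j<2^n).$$

Their sum is known in closed form. The sum of their squares is

$$\sum_j\big(x_j^2+(x_j+K)^2\big)+2^{n+1}\sum_ia_i^2+2K\,X(a).$$

Choose $L$ so that $L-1$ exceeds all these lengths. For the function $W$ of $H$ we have

$$\sum_{t=1}^{L-1}W(t)=\frac12\sum_j(L-1-\ell_j)(L-\ell_j).\tag{9}$$

So the left side of (9) determines $X(a)$. The number $Z=W(L-1)$ depends only on the number and the sum of the lengths, and can be computed directly.

*Step 3: the bridge.* Place $H$ between $s$ and $v$. Add highways $(s,v)$ and $(w,d)$ of duration 1 and a highway $(v,w)$ of duration $L+1$, all with capacity $Z$. Add a bridge $(v,w)$ with duration $L$ and capacity $U$, and let $T=2L$. We claim that

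$$\mathrm{LP}\ge Z(L-1)\iff U\ge\sum_{t=1}^{L-1}\big(Z-W(t)\big).\tag{10}$$

Let $1\le t\le L-1$. Every particle reaches $v$ before time $t$, or leaves $w$ after time $t+L$, or enters the bridge exactly at time $t$. Hence

$$\mathrm{val}(f)\le W(t)+Z(t-1)+Z(L-1-t)+f(b,t).$$

A value of at least $Z(L-1)$ thus forces $f(b,t)\ge Z-W(t)$. Summing over $t$ and using (1) gives one direction.

For the converse, use an earliest arrival flow in $H$ together with the arc $(s,v)$ to deliver $Z+W(t+1)-W(t)$ units to $v$ at each time $t=1,\dots,L-2$. Send $Z-W(t)$ of them over the bridge and the other $W(t+1)\le Z$ over the parallel highway. Since $W(1)=0$ and $W(L-1)=Z$, exactly $Z$ units reach $w$ at each of the times $L+1,\dots,2L-1$. All of them arrive at $d$ in time. This proves (10).

By Theorem 1, (10) also holds for $\mathrm{IP}$. Binary search over $0\le U\le ZL$ now yields (9), and hence $X(a)$. All numbers involved have polynomial size. $\square$

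## 5 Conclusion

With one bridge, the integrality and no-waiting properties of maximum dynamic flows survive up to rounding the value down, wherever the bridge lies. With two bridges they do not. The optimal value can be computed efficiently if the bridge is short or separates the network, and is #P-hard to compute in general.

Our hard instances are not series-parallel and use a bridge of large capacity. We leave open whether a long bridge can be handled in polynomial time when its capacity is given in unary, or when it lies at an arbitrary position in a series-parallel graph.
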